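# Online Tracking Against Feedback Adversaries: A Sharp Pythagorean Law for Inexact Models, and Dimension-Free Identification Against Lipschitz Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies state tracking for an unknown multivariable linear system whose disturbance reacts to the closed loop with $\ell_2$-gain $h$. The state is measured, the cost is quadratic, and some unknown state feedback attains the $H_\infty$ level $\gamma$. Suppose first that the learner holds a model with error $\eta$. It is shown that gradient tuning of a memory-augmented controller stabilizes the loop whenever
$$\eta^2+h^2<\gamma^{-2}.$$
The logarithm of the closed-loop gain is polynomial in the dimensions, the norm bounds and the inverse slack. This circle is exact: for every pair $(\gamma\eta,\gamma h)$ outside it with $h>0$, there are stable plants on which every controller diverges for a time exponential in the dimension.

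Suppose next that neither a model nor a stabilizing gain is available, that the exogenous signals have known bounds, and that the adversary is a Lipschitz map fixed in advance. If $h\le(2500\kappa^2\gamma^3)^{-1}$, where $\kappa$ bounds the system matrices, a randomized experiment of polynomial length produces, with high probability, a model inside the circle. The dimensions do not enter this tolerance, and controllability is not needed. Such a guarantee is impossible without randomization, and also without the Lipschitz condition.

## 1 Introduction

Online tracking controllers for unknown linear systems are commonly built in two stages. Random inputs identify a model, and a memory-augmented policy is then tuned by gradient descent. Niknejad et al. (2024) obtain $\mathcal O(T^{2/3})$ regret in this way when the disturbance is bounded and independent of the input. They also simulate the adversary of the zero-sum tracking game, which feeds the tracking error back into the plant. That adversary destabilizes their identification stage. They therefore reuse a model identified under Gaussian noise, and leave learning under such an adversary as an open problem (their Section 5.3).

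Two questions follow. How accurate must a reused model be if the second stage is to withstand a feedback adversary? And when can such a model be learned while the adversary is acting?

For the first question, the small-gain theorem gives a baseline. A model with error $\eta$ has robustness margin at least $1/\gamma-\eta$, and a fixed design on that model must absorb a perturbation of size $\eta+h$. This yields the condition $2\eta+h<1/\gamma$. Theorem 1 enlarges this triangle to the quarter disc $\eta^2+h^2<\gamma^{-2}$. Theorem 2 shows that, for $h>0$ and in high dimension, no controller can go beyond the disc without a doubly exponential transient. The lower bound allows randomization, arbitrarily large probing and unlimited computation.

For the second question, the answer depends on the adversary. One that is only gain-bounded can hide the plant for exponentially many steps, however small its fixed gain is. A Lipschitz adversary, fixed in advance, with $h\le(2500\kappa^2\gamma^3)^{-1}$ cannot. Theorem 3 identifies the plant in polynomially many steps against such an adversary, which may be nonlinear, time-varying and of infinite memory.

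The guarantees concern closed-loop gain and long-run average cost. No regret bound is claimed, and the learning transient may be exponentially large.

## 2 Related works

**Online control and tracking:** Disturbance-action policies are due to Agarwal et al. (2019), and Hazan et al. (2020) treat unknown dynamics. Yaghmaie & Modares (2023) add a memory of reference values. The policy used below is the disturbance-response form of Simchowitz et al. (2020). Simchowitz (2020) shows that regret can depend quadratically on a small model error. These works assume bounded disturbances.

**Adaptive control with unmodeled dynamics:** Cusumano & Poolla (1988) obtain finite gain by exhaustive switching, with a doubly exponential bound. Minimax adaptive control gives gain bounds for finite model sets (Rantzer, 2021; Kjellqvist & Rantzer, 2024), and Ho (2026) determines the exact value of a scalar problem. The closest work is Chen et al. (2021). For fully actuated plants, they tolerate gain-bounded misspecification of order $1/\sqrt n$ with an efficient algorithm and singly exponential gain. They ask about underactuated plants and dimension-independent robustness. Theorems 1 and 2 determine how much prior knowledge dimension-independent robustness requires. Theorem 3 obtains it without a prior model for Lipschitz misspecification, with a tolerance that depends on $\kappa$ and $\gamma$.

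**Gradient adaptation:** The update count below is the perceptron argument (Novikoff, 1962), known in adaptive control through recursive aim inequalities (Bondarko & Yakubovich, 1992). Lemma 2 plays the role of the positive-real conditions of adaptive regulation (Landau et al., 2011). The lower bound hides a direction among many nearly orthogonal ones, as in Du et al. (2020).

**System identification:** The identification stage combines four existing ideas. These are growing probes (Chen & Hazan, 2021), continuation in a discount factor (Lamperski, 2020; Perdomo et al., 2021), estimation of an averaged derivative from a spherical probe (Flaxman et al., 2005), and normalized coprime factors (Glover & McFarlane, 1989).

## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* Signals vanish at negative times. The Euclidean norm is $|\cdot|$, and $\|f\|_k^2=\sum_{j=0}^k|f_j|^2$, with inner product $\langle\cdot,\cdot\rangle_k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The delay operator is $q$. A real rational matrix $X(q)=\sum_jX_jq^j$ is stable if it has no pole in $|q|\le1$. Its supremum norm $\|X\|_\infty$ on that disc is the least constant such that $\|Xf\|_k\le\|X\|_\infty\|f\|_k$ for all $f$ and $k$.

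### 3.1 Tracking problem

Consider the system
$$x_k=Ax_{k-1}+Bu_{k-1}+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
The disturbance is indexed by the state that it enters, so $w_0$ is the initial condition. Put
$$\theta=[A\ \ B],\qquad z_k=(x_k,u_k),\qquad R(q)=[I\ \ 0]-q\theta .$$
Then (1) reads $Rz=w$. The learner observes $x_k$ and the reference $r_k$ before choosing $u_k$. No generator of the reference is known.

### 3.2 Performance index

The total cost is $J_T=\|y\|_T^2$, where $y_k=(x_k-r_k,u_k)$. Positive definite weights can be absorbed by a change of coordinates.

**Definition 1** *Let $L_K=[-K\ \ I]$. The gain $K$ has level $\gamma$ if $L_Kz=0$ implies $\|z\|_k\le\gamma\|Rz\|_k$ for all $k$.*

This is the usual $H_\infty$ bound from $w$ to $z$. It forces $1\le\|L_K\|\le\gamma$. Let $\|\theta\|\le\kappa$ with $\kappa\ge1$. Applying the definition to $z-(0,L_Kz)$ gives, for every signal $z$,
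$$\|z\|_k\le\gamma\|Rz\|_k+2\kappa\gamma\|L_Kz\|_k. \tag{2}$$

A *benchmark* is a controller $u=Kx+P(q)r$, where $K$ has level $\gamma$ and $P$ is a polynomial matrix whose degree and norm $\|P\|_\infty$ are at most $\ell\ge1$. For $\ell$ large enough, this includes feedforward from the state of an observable exosystem, after the first $\ell$ steps. Let $y^K$ be the benchmark's output under the realized $w$, and let $\tau_k$ be the norm of its output when $w=0$. By superposition,
$$\|y^K\|_k\le\gamma\|w\|_k+\tau_k. \tag{3}$$

### 3.3 The presented policy

**Definition 2** *A model of size $b\ge1$ is a pair $(G,L)$ of real rational matrices, of dimensions $(n+m)\times m$ and $m\times(n+m)$, such that $LG=I$, the state block of $G(0)$ is zero, and both are analytic and bounded by $b$ on $|q|\le1+1/b$. It has error $\eta$ if*
$$\|RGv\|_k\le\eta\|Gv\|_k\quad\text{for all }v,k .$$

Thus $Gv$ is the trajectory predicted under the feedback law $Lz=v$. Every predicted trajectory obeys the true dynamics up to relative error $\eta$. Ordinary matrix estimates are a special case.

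**Lemma 1** *Let $\|\theta\|\le\kappa$, let some gain have level $\gamma$, and let $\|\hat\theta-\theta\|\le\eta<1/\gamma$. From $\hat\theta=[\hat A\ \hat B]$ one can compute a model of error $\eta$ and size $11\kappa\hat\gamma^3$, where $\hat\gamma=\gamma/(1-\gamma\eta)$.*

*Proof:* Put $\hat R=[I\ 0]-q\hat\theta$. If $L_Kz=0$, then $\|z\|_k\le\gamma(\|\hat Rz\|_k+\eta\|z\|_k)$, so $K$ has level $\hat\gamma$ for $\hat\theta$. The LQR cost matrix of $\hat\theta$ with identity weights therefore lies between $I$ and $\hat\gamma^2I$. Its Lyapunov equation shows that the LQR gain $K_0$ and $A_0=\hat A+\hat BK_0$ satisfy
$$\|[I;K_0]A_0^j\|\le\hat\gamma(1-\hat\gamma^{-2})^{j/2}.$$
Take $L=L_{K_0}$ and $G=[0;I]+q[I;K_0](I-qA_0)^{-1}\hat B$. Summing the series on $|q|\le1+1/(4\hat\gamma^2)$ gives the size. Finally, $\hat RG=0$, so $RG=q(\hat\theta-\theta)G$. ∎

Given a model, define the unexplained signal $\nu=(I-GL)z$. The input blocks of $L(0)$ and $G(0)$ are inverse to each other. Hence $\nu_k$ does not depend on $u_k$, and $u_k$ can be chosen to give $(Lz)_k$ any prescribed value.

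**Definition 3** *The memory-augmented policy with parameter $M$ and memory $H$ chooses $u_k$ so that*
$$v_k:=(Lz)_k=M\phi_k,\qquad\phi_k=(\nu_{k-j},r_{k-j})_{0\le j<H}. \tag{4}$$

### 3.4 Assumptions and the optimal tracking problem

**Assumption 1 (dynamical system)** *The matrix $\theta$ is unknown, $\|\theta\|\le\kappa$, and some unknown gain has level $\gamma$. The bounds $\kappa,\gamma\ge1$ are known.*

**Assumption 2 (feedback adversary)** *For some nondecreasing sequence $\omega_k\ge0$ and all $k$,*
$$\|w\|_k\le h\|y\|_{k-1}+\omega_k .$$

The next assumption is used only for identification. It implies Assumption 2 with $\omega_k=\kappa_w\sqrt{k+1}$.

**Assumption 3 (Lipschitz adversary)** *One has $w=\Delta(y)+f$, where $\Delta(0)=0$ and*
$$\|\Delta(y)-\Delta(y')\|_k\le h\|y-y'\|_{k-1}\quad\text{for all }y,y',k.$$
*The map $\Delta$ and the sequences $f,r$ are fixed in advance, with $|f_k|\le\kappa_w$ and $|r_k|\le\kappa_r$. The bounds $h>0$ and $W=\kappa_w+\kappa_r>0$ are known.*

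**Problem 1** *Determine for which $(\eta,h)$ an efficient controller can keep the loop stable with at most singly exponential gain, and obtain a suitable model while the adversary is acting.*

## 4 Memory-augmented online state-tracking algorithm

### 4.1 The counterfactual trajectory

Fix a benchmark $(K,P)$. The actual trajectory is $z=\nu+Gv$. The trajectory that the model assigns to the benchmark is $\hat z=\nu+G\hat v$, where
$$\hat v=(L_KG)^{-1}(Pr-L_K\nu). \tag{5}$$
The inverse is causal because $L_KG(0)$ is invertible. Put $d=z-\hat z=G(v-\hat v)$.

**Lemma 2 (Pythagorean inequality)** *If $\gamma\eta<1$, then for all inputs, all disturbances and all $k$,*
$$2\langle y,d\rangle_k\ge\|y\|_k^2-\frac{\|y^K\|_k^2}{1-\gamma^2\eta^2}.$$

*Proof:* Let $z^K$ be the benchmark's true trajectory. Then $L_K\hat z=Pr=L_Kz^K$ and $Rz^K=w=Rz$. Thus $\hat z-z^K$ is annihilated by $L_K$, and its image under $R$ is $-Rd$. Definitions 1 and 2 give $\|\hat z-z^K\|_k\le\gamma\eta\|d\|_k$. With $c^2=1-\gamma^2\eta^2$, the Cauchy–Schwarz inequality yields
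$$\|y-d\|_k\le\|y^K\|_k+\gamma\eta\|d\|_k\le\big(\|y^K\|_k^2/c^2+\|d\|_k^2\big)^{1/2}.$$
Square both sides and cancel $\|d\|_k^2$. ∎

So whenever the cost is too large, the descent direction computed from the inexact model has a positive component toward the benchmark.

### 4.2 The overall online learning algorithm

If a model is available, Algorithm RobTrack is run directly. Otherwise Algorithm SysId is run first, and the clock is then reset.

**Robust tracking:** Put $E_k=\|y\|_k+\|r\|_k$. Let $\Phi_k$ be the linear map that sends $M$ to the signal $G(M\phi)$ on $[0,k]$. Lemma 5 fixes $H$ and a radius $D$. The other parameters are
$$C=3b^3\sqrt H,\qquad\Lambda=16DC/\epsilon^2,\qquad\mu=\epsilon^2/(4C^2).$$

> **Algorithm RobTrack**
>
> **Inputs:** a model, an accuracy $\epsilon$ and a target $\Omega\ge0$. Set $M=0$ and $k'=-1$.
>
> For $k=0,1,\dots$:
> 1. Observe $x_k,r_k$ and apply (4).
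> 2. If $E_k>\Lambda E_{k'}$ and $\|y\|_k>\Omega\sqrt{k+1}$, replace $M$ by the projection of $M-\mu\Phi_k^*y/E_k^2$ onto $\{\|M\|_F\le D\}$, and set $k'=k$.

The gradient can be accumulated recursively by filtering the coordinates of $\phi$ through $G$. The work per step is polynomial in $n$, $m$, $H$ and the order of the model.

**System identification:** Multiplying a trajectory by $\sigma^j$ turns $\theta$ into the plant $\sigma\theta$, whose operator is $R_\sigma(q)=R(\sigma q)$. For small $\sigma$, a model of this plant is known. The algorithm raises $\sigma$ to one, using each model to control the next experiment. For a block lower triangular matrix $\mathcal J$ with $t$ block rows and columns, write
$$\operatorname{Av}(\mathcal J)(q)=\frac1t\sum_{i\ge j}\mathcal J_{ij}\,q^{i-j}.$$

> **Algorithm SysId**
>
> Set $g=7\kappa\gamma$, $t=\lceil64g^2h^{-4}\rceil$, $\sigma=h$, $G=[0;I]$ and $L=[0\ \ I]$. Take $N_0$ from Lemma 9.
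>
> While $\sigma<1$:
> 1. Run $N_0$ consecutive experiments of length $t$. In one that starts at time $k_0$, set $a=2\kappa\|z\|_{k_0-1}+W\sqrt{k_0+t}$ and draw $\xi$ uniformly from the unit sphere of $\mathbb R^{mt}$. Choose the inputs so that $\tilde z_j=\sigma^jz_{k_0+j}/a$, $0\le j<t$, satisfies $L\tilde z=\xi$.
> 2. Let $\hat{\mathcal J}$ be the average of $mt\,\tilde z\xi^\top$. Set to zero its blocks above the diagonal and the state rows of its diagonal blocks. Put $F=\operatorname{Av}(\hat{\mathcal J})$.
> 3. Factor $F=G'U$, with $U^{\pm1}$ stable and $G'$ isometric on $|q|=1$. Find a stable $L'$ with $L'G'=I$ and $\|L'\|_\infty\le g$.
> 4. Set $G(q)=G'((1-h)q)$, $L(q)=L'((1-h)q)$ and $\sigma=\min\{1,\sigma+h\}$.
>
> **Output:** $(G,L)$.

The plant is never reset. Line 3 requires a spectral factorization and a semidefinite program, both of polynomial size (Lemma 11).

### 4.3 Robustness analysis

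**Theorem 1 (inside the circle)** *Let Assumptions 1 and 2 hold. Let RobTrack use a model of size $b$ and error $\eta$, where $\eta^2+h^2<\gamma^{-2}$. Put*
$$\beta=\sqrt{1-\gamma^2\eta^2}-\gamma h>0,$$
*and let $0<\epsilon\le\beta/2$. There are $N$ and $\mathcal G$, with $N$ and $\log\mathcal G$ bounded by a polynomial in $(n,m,\ell,\kappa,\gamma,b,1/\epsilon)$, such that the following hold.*

*(a) For every $T$,*
$$\sqrt{J_T}\le\mathcal G\big(\omega_T+\|r\|_T+\Omega\sqrt{T+1}\big).$$

*(b) Suppose that for some benchmark and all $k\ge k_1$,*
$$Y_k:=\frac{\gamma\omega_k+\tau_k+\epsilon\|r\|_k}{\beta-\epsilon}\le\Omega\sqrt{k+1}.$$
*Then at most $N$ updates occur from time $k_1$ on, and $\limsup_TJ_T/T\le\Omega^2$.*

With $\Omega=0$, part (a) is an $\ell_2$-gain bound. For a matrix estimate, $b$ is polynomial in $\kappa,\gamma,1/\beta$ by Lemma 1, because $1-\gamma\eta\ge\beta^2/2$. For comparison with $Y_k$, the small-gain bound for the benchmark itself is $(\gamma\omega_k+\tau_k)/(1-\gamma h)$.

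*Proof:* Fix a benchmark, and let $M^*$ be the parameter given by Lemma 5. Call an update at time $k$ *productive* if $\|y\|_k\ge Y_k$.

Put $c=\sqrt{1-\gamma^2\eta^2}\le1$. At a productive update, Assumption 2 and (3) give
$$c\|y\|_k\ge\gamma(h\|y\|_k+\omega_k)+\tau_k+\epsilon E_k\ge\|y^K\|_k+\epsilon E_k.$$
Lemma 2 then yields
$$\langle y,d\rangle_k\ge\epsilon^2E_k^2/2. \tag{6}$$

The current $M$ has been in use since time $k'+1$. By Lemma 5,
$$\|G(v-M\phi)\|_k\le2Db\|\phi\|_{k'}\le2DCE_{k'}\le\epsilon^2E_k/8$$
and $\|G(\hat v-M^*\phi)\|_k\le\epsilon^2E_k/8$. Therefore
$$\|d-\Phi_k(M-M^*)\|_k\le\epsilon^2E_k/4.$$
Together with (6), this shows that $\nabla=\Phi_k^*y/E_k^2$ satisfies
$$\langle\nabla,M-M^*\rangle\ge\epsilon^2/4,\qquad\|\nabla\|_F\le C.$$
Projection does not increase the distance to $M^*$. Hence a productive update lowers $\|M-M^*\|_F^2$ by at least $\epsilon^4/(16C^2)$. This squared distance never exceeds $4D^2$, so at most $N=\lceil64D^2C^2/\epsilon^4\rceil$ consecutive updates are productive.

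Under the hypothesis of (b), every update from time $k_1$ on is productive. After the last update $k'$, one has $\|y\|_k\le\max\{\Lambda E_{k'},\Omega\sqrt{k+1}\}$. This proves (b).

For (a), use a benchmark with $P=0$, so that $\tau_k=\|r\|_k$. Put
$$S=\omega_T+\|r\|_T+\Omega\sqrt{T+1},\qquad\bar E_k=\max\{E_k,S\}\quad(k\le T).$$
Lemma 6 gives $\bar E_k\le p\bar E_{k-1}$ with $p$ polynomial. At a time without an update, $\bar E_k\le\Lambda\bar E_{k'}$. Thus $\bar E$ grows by a factor of at most $p\Lambda$ from one update up to and including the next.

At time $-1$ and at every unproductive update, $\bar E_k\le pS$, after enlarging $p$; here $\beta-\epsilon\ge\epsilon$ is used. At most $N$ updates lie between the last such time and $T$. Hence $\bar E_T\le p(p\Lambda)^{N+1}S$. ∎

**Theorem 2 (outside the circle)** *Let $\bar\eta\ge0$, $\bar h>0$ and $\bar\eta^2+\bar h^2>1$. There are $\kappa,\gamma\ge1$ and $c>0$, depending only on $(\bar\eta,\bar h)$, with the following property. For every $m$, with $n=m+1$, there is an estimate $\hat\theta$ such that for every controller, possibly randomized, there exist*

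- *an open-loop stable plant satisfying Assumption 1, with $\|\theta-\hat\theta\|\le\bar\eta/\gamma$, and*
- *an adversary satisfying Assumption 2, with $h=\bar h/\gamma$, $\omega_k=1$ and $r=0$,*

*for which, with probability at least $1-2e^{-cm}$,*
$$|x_k|\ge(1+c)^k\quad\text{for all }k\le e^{cm}. \tag{7}$$

The proof is in Section 5.2. In the example, $B$ is known exactly and the adversary is a static function of the state.

**Theorem 3 (learning under the adversary)** *Let Assumptions 1 and 3 hold with $h\le(2500\kappa^2\gamma^3)^{-1}$, and let $0<\delta<1$. Put $\Theta=\operatorname{poly}(n,m,1/h)\log(2/\delta)$ for a suitable fixed polynomial. With probability at least $1-\delta$, the following hold.*

*(a) SysId ends after $T_0\le\Theta$ steps, with $\|z\|_{T_0-1}\le e^{\Theta}W$. It returns a model of size $1/h$ and error $\eta=49\kappa\gamma h$.*

*(b) Let RobTrack then be run with $0<\epsilon\le1/4$, and let $\tau=\limsup_k\tau_k/\sqrt{k+1}$ for a benchmark. If*
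$$\Omega>\frac{\gamma\kappa_w+\tau+\epsilon\kappa_r}{1-2\gamma h-\epsilon},$$
*then only finitely many updates occur and $\limsup_TJ_T/T\le\Omega^2$.*

*Proof:* The invariant at the start of each round is that $(G,L)$ is a model of $R_\sigma$ with
$$\text{error }7gh,\qquad\|G_j\|\le(1-h)^j,\quad\|L_j\|\le g(1-h)^j,\qquad\|G\|_\infty\le1,\quad\|L\|_\infty\le g. \tag{8}$$
It holds initially, since $\|R_hG\|_\infty\le\kappa h$.

Given (8), Lemma 9 shows that the estimate in Line 2 is accurate except with conditional probability $h\delta$. Lemmas 10 and 11 then restore (8) at the next value of $\sigma$, with size $1/h$. There are at most $1/h$ rounds, which gives the probability and the duration. By Lemma 9, each experiment increases the accumulated norm of $z$ by at most $4g\gamma h^{-t}a$. Iterating this bound proves (a).

The assumption on $h$ gives $\gamma^2\eta^2=2401\kappa^2\gamma^4h^2\le\gamma h$. Therefore $\beta\ge1-2\gamma h$. After the clock is reset, the first stage contributes only a constant to $\omega_k=\kappa_w\sqrt{k+1}$. Theorem 1(b) now proves (b). ∎

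## 5 Worst-case examples

### 5.1 The dynamical system and the adversary

Let $x=(\zeta,\chi)\in\mathbb R\times\mathbb R^m$ and $r=0$. For $s\in\{\pm m^{-1/2}\}^m$, consider
$$\zeta_k=a_0\zeta_{k-1}+b_0s^\top\chi_{k-1}+w_k^\zeta,\qquad\chi_k=\lambda u_{k-1}+w_k^\chi, \tag{9}$$
where $a_0,b_0\in[0,1]$. The controller may know everything except $s$.

**Lemma 3** *Let $h>1-a_0$. There is $c>0$, depending only on $h-1+a_0$, such that for every controller some $s$ and some adversary with $w_0=(1,0)$ and $|w_k|\le h|x_{k-1}|$ for $k\ge1$ produce (7) with probability at least $1-2e^{-cm}$.*

*Proof:* Put $\vartheta=(h-1+a_0)/2$. Take $w^\chi=0$ and, for $k\ge1$,
$$w_k^\zeta=(1-a_0+\vartheta)\zeta_{k-1}-b_0\operatorname{clip}(s^\top\chi_{k-1}),$$
where the argument is clipped to $[-\vartheta|\chi_{k-1}|,\vartheta|\chi_{k-1}|]$. Then $|w_k|\le h|x_{k-1}|$.

Consider the fictitious run in which $\zeta_k=(1+\vartheta)^k$ and $\chi_k=\lambda u_{k-1}$. It does not depend on $s$, and the real run agrees with it until clipping occurs. Draw $s$ uniformly and condition on the controller's randomness. Hoeffding's inequality gives, for each $\chi_k$ of the fictitious run,
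$$\Pr\big(|s^\top\chi_k|>\vartheta|\chi_k|\big)\le2e^{-\vartheta^2m/2}.$$
Take $c=\min\{\vartheta,\vartheta^2/4\}$ and a union bound over the first $\lfloor e^{cm}\rfloor$ steps. Some fixed $s$ attains the average success probability. ∎

### 5.2 Sharpness of the circle

*Proof of Theorem 2:* Put $\rho=(\bar h^2+\bar\eta^2)^{1/2}>1$ and $(c_1,c_2)=(\bar h,\bar\eta)/\rho$. For a small $\alpha\in(0,1)$, choose
$$a_0=1-\alpha c_1^2,\qquad b_0=\alpha c_1c_2,\qquad\lambda=\frac1{\alpha c_1}.$$
The plant is open-loop stable, and $\|\theta\|\le\kappa:=2+\lambda$. Let $\hat\theta$ be the same plant with $b_0=0$.

Apply the feedback $u=-\alpha c_2s\zeta$. Then $\chi=-(c_2/c_1)s\,q\zeta+w^\chi$ and
$$\zeta_k=(1-\alpha c_1^2)\zeta_{k-1}-\alpha c_2^2\zeta_{k-2}+e_k,\qquad\|e\|_k\le(1+\alpha)\|w\|_k .$$
This recursion gives $\|(1-q)\zeta\|_k\le\alpha\|\zeta\|_k+\|e\|_k$. It can also be written as
$$\zeta=(1-\alpha)q\zeta+\alpha c_2^2\,q(1-q)\zeta+e.$$
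Combining the two,
$$\alpha\|\zeta\|_k\le\alpha^2\|\zeta\|_k+(1+\alpha)\|e\|_k.$$
Since $\|z\|_k\le(1+\alpha)\|\zeta\|_k/c_1+\|w\|_k$, the feedback has level
$$\frac{(1+\alpha)^3}{(1-\alpha)\alpha c_1}+1.$$
For small enough $\alpha$, this is at most $\gamma:=\sqrt\rho/(\alpha c_1)$. Finally,
$$\bar\eta/\gamma=\sqrt\rho\,b_0\ge\|\theta-\hat\theta\|,\qquad\bar h/\gamma=\sqrt\rho\,(1-a_0)>1-a_0.$$
Lemma 3 completes the proof. ∎

### 5.3 Necessity of the Lipschitz condition and of randomization

**Proposition 1** *Let $\kappa=2$, $\gamma=4$ and $h>0$. Suppose no model is supplied. For large $m$, every controller suffers (7), with $c=c(h)$ and probability at least $1-2e^{-cm}$, on some plant and adversary satisfying Assumptions 1 and 2 with $\omega_k=1$. If the controller is deterministic, the adversary can be chosen to satisfy Assumption 3 with $W=1$.*

*Proof:* Take $a_0=b_0=\lambda=1$ in (9). The feedback $u=-s(\zeta+s^\top\chi)$ gives a closed-loop matrix $A_K$ with $A_K^2=0$, $KA_K=0$ and $\|A_K\|=2$. It therefore has level $\sqrt3+2<4$, and Lemma 3 applies.

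For a deterministic controller, the resulting run is fixed. Along it, put $\Delta_k=w_kx_{k-1}^\top/|x_{k-1}|^2$ for $1\le k\le e^{cm}$, and put $\Delta_k=0$ afterwards. Then $\|\Delta_k\|\le h$. The linear adversary $w_k=\Delta_kx_{k-1}$, with the same $w_0$, reproduces the run up to time $e^{cm}$. ∎

## 6 Conclusion

Against a feedback adversary, model error and adversary gain combine in quadrature. Inside the circle $\eta^2+h^2=\gamma^{-2}$, polynomially many gradient updates suffice. Outside it, for $h>0$, high-dimensional plants force a doubly exponential transient. Against a sufficiently small Lipschitz adversary fixed in advance, the required model can be learned from scratch with a dimension-free tolerance. The boundary of the circle is not treated here, and the dependence $\kappa^{-2}\gamma^{-3}$ in Theorem 3 is not claimed to be optimal.

## A Results related to the memory-augmented controller

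This appendix works under the hypotheses of Theorem 1. The symbol $p$ denotes a computable polynomial bound in $(n,m,\ell,\kappa,\gamma,b,1/\epsilon)$, which may change from line to line.

- Lemma 4 extends a bounded inverse to a larger disc.
- Lemma 5 approximates each benchmark by a finite-memory policy.
- Lemma 6 bounds the growth in one step.

**Lemma 4** *Let $c\ge1$. Suppose a square matrix $X$ is analytic and bounded by $c$ on $|q|\le1+1/c$, and $\|X^{-1}\|_\infty\le c$. Then $X^{-1}$ is analytic and bounded by $2c$ on $|q|\le1+1/(4c^3)$.*

*Proof:* Cauchy's estimate bounds the derivative of $X$ by $2c^2$ on $|q|\le1+1/(2c)$. At any point of the stated disc, $X$ is thus within $1/(2c)$ of its value at a point of the unit disc. Apply the Neumann series. ∎

**Lemma 5** *There are $1\le D,H\le p$ such that every benchmark has a parameter $M^*$ with*
$$\|M^*\|_F\le D,\qquad\|G(\hat v-M^*\phi)\|_k\le\epsilon^2E_k/8\quad\text{for all }k.$$
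*Moreover, $b\|\phi\|_k\le CE_k$, and hence $\|\Phi_k(M)\|_k\le C\|M\|_FE_k$.*

*Proof:* Since $\|z\|_k\le E_k$, one has $\|\nu\|_k\le2b^2E_k$ and $\|(\nu,r)\|_k\le3b^2E_k$. This proves the last two claims.

Apply (2) to $Gv$, for an arbitrary signal $v$. Using $LG=I$ and $1-\gamma\eta\ge\beta^2/2\ge2\epsilon^2$,
$$\|v\|_k\le b\|Gv\|_k\le\frac{b\kappa\gamma}{\epsilon^2}\|L_KGv\|_k.$$
So $(L_KG)^{-1}$ is stable with norm at most $p$. Also, $\|P(q)\|\le3\ell$ on $|q|\le1+1/\ell$. By Lemma 4 and Cauchy's estimate, the filter $Q=(L_KG)^{-1}[-L_K\ \ P]$ of (5) satisfies
$$\|Q_j\|\le p(1+1/p)^{-j}.$$
Take $M^*=[Q_0,\dots,Q_{H-1}]$. Its Frobenius norm is at most $\sqrt m\sum_j\|Q_j\|$, which is bounded by a polynomial $D$ independent of $H$. The approximation error is at most $3b^3E_k\sum_{j\ge H}\|Q_j\|$, so a polynomial $H$ suffices. ∎

**Lemma 6** *Under RobTrack, $E_k\le p(E_{k-1}+\omega_k+\|r\|_k)$.*

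*Proof:* Equation (1) and Assumption 2 give $|x_k|\le(\kappa+1)E_{k-1}+\omega_k$, as $h<1$. Because $\nu_k$ does not depend on $u_k$,
$$\|\nu\|_k\le2b^2(E_{k-1}+|x_k|).$$
Next, $|v_k|\le D(\|\nu\|_k+\|r\|_k)$ and $\|v\|_{k-1}\le bE_{k-1}$. Substitute these bounds in $z=\nu+Gv$. ∎

## B Results related to Algorithm SysId

This appendix works under the hypotheses of Theorem 3, which imply
$$7\gamma g^2h\le\tfrac14,\qquad2g\gamma h\le\tfrac14,\qquad6g\gamma h\le\tfrac12. \tag{10}$$
Throughout, $K$ is the unknown gain of Assumption 1. Note that $\|R_\sigma\|_\infty\le2\kappa$ for $\sigma\le1$.

- Lemma 7 transfers inequalities to scaled plants.
- Lemma 8 shows that the current model controls the true scaled plant.
- Lemmas 9 and 10 analyze the estimate.
- Lemma 11 constructs the next model.

**Lemma 7** *Let $0<\varrho\le1$. If $\|f\|_k\le c\|f'\|_k$ for all $k$, the same holds for the signals $(\varrho^jf_j)$ and $(\varrho^jf_j')$. Consequently, Definition 1 and (2) hold with $R_\sigma$ in place of $R$, for $0<\sigma\le1$. Also, if $G$ has error $\eta$ for $R_\sigma$, then $G(\varrho q)$ has error $\eta$ for $R_{\varrho\sigma}$.*

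*Proof:* A truncated sum with nonnegative, nonincreasing weights is a nonnegative combination of unweighted truncated sums. This gives the first claim. The others follow because $X(\varrho q)$ maps $(\varrho^jf_j)$ to $(\varrho^j(Xf)_j)$. ∎

**Lemma 8** *Under (8), every signal $z$ satisfies*
$$\|z\|_k\le\tfrac32\|Lz\|_k+2g\gamma\|R_\sigma z\|_k.$$

*Proof:* Put $v=Lz$ and $\nu=z-Gv$, so that $L\nu=0$. Define $v'=(L_KG)^{-1}L_K\nu$ and $z'=\nu-Gv'$. Then $L_Kz'=0$ and $v'=-Lz'$. By (8) and (10),
$$\|z'\|_k\le\gamma\big(\|R_\sigma\nu\|_k+7gh\|v'\|_k\big)\le\gamma\|R_\sigma\nu\|_k+\tfrac14\|z'\|_k.$$
As $g\ge7$, it follows that
$$\|\nu\|_k\le(1+g)\|z'\|_k\le2g\gamma\|R_\sigma\nu\|_k\le2g\gamma\|R_\sigma z\|_k+\tfrac12\|v\|_k.$$
Add $\|Gv\|_k\le\|v\|_k$. ∎

Let $\mathcal R$ and $\mathcal L$ be the block Toeplitz matrices of $R_\sigma$ and $L$ on $t$ steps.

**Lemma 9** *Under (8), every experiment satisfies $\|\tilde z\|_{t-1}\le4g\gamma$. For a suitable $N_0=\operatorname{poly}(n,m,1/h)\log(2/\delta)$, with conditional probability at least $1-h\delta$, there is a block lower triangular $\bar{\mathcal J}$ such that*
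$$\mathcal L\bar{\mathcal J}=I,\qquad\|\bar{\mathcal J}\|\le2,\qquad\|\mathcal R\bar{\mathcal J}\|\le2h,\qquad\|\hat{\mathcal J}-\bar{\mathcal J}\|\le\frac h{8\kappa}.$$

*Proof:* Condition on the history before an experiment. By Assumption 3, $\tilde z$ is then a deterministic function of $\xi\in\mathbb R^{mt}$. In this proof, signal norms are over the $t$ steps of the experiment. One has
$$(R_\sigma\tilde z)_j=a^{-1}\big(\sigma^jw_{k_0+j}+\mathbb I_{j=0}\,\theta z_{k_0-1}\big).$$

Let $w^\circ$ be the value of $\Delta(y)+f$ when the past of $z$ is continued by zeros. Its norm is at most $h\|z\|_{k_0-1}+W\sqrt{k_0+t}$. Apply Assumption 3 and Lemma 7 to $w-w^\circ$. The choice of $a$ then gives
$$\|R_\sigma\tilde z\|\le h\|\tilde z\|+1.$$
For $|\xi|\le1$, Lemma 8 and (10) yield $\|\tilde z\|\le2+\tfrac83g\gamma\le4g\gamma$.

For two probes $\xi,\xi'$, the same comparison gives $\|R_\sigma(\tilde z-\tilde z')\|\le h\|\tilde z-\tilde z'\|$. Lemma 8 therefore implies
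$$\|\tilde z-\tilde z'\|\le2|\xi-\xi'|,\qquad\|R_\sigma(\tilde z-\tilde z')\|\le2h|\xi-\xi'|.$$
The map $\xi\mapsto\tilde z$ thus has a Jacobian $\mathcal J$ almost everywhere, with
$$\mathcal L\mathcal J=I,\qquad\|\mathcal J\|\le2,\qquad\|\mathcal R\mathcal J\|\le2h.$$
By causality, $\mathcal J$ has the zeros imposed in Line 2. All these conditions are convex.

The divergence theorem shows that the conditional mean of $mt\,\tilde z\xi^\top$ is the average of $\mathcal J$ over the unit ball. Let $\bar{\mathcal J}$ be the average of these conditional means over the $N_0$ experiments. It satisfies the same conditions.

Each entry of $\hat{\mathcal J}-\bar{\mathcal J}$ is either zero or an average of martingale differences bounded by $8g\gamma mt$. There are $(n+m)mt^2$ entries. The Azuma–Hoeffding inequality and a union bound give Frobenius error at most $h/(8\kappa)$ with the stated $N_0$ and probability. ∎

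**Lemma 10** *On the event of Lemma 9, $\|F\|_\infty\le3$, $\|R_\sigma F\|_\infty\le3h$ and $\|LF-I\|_\infty\le1/2$.*

*Proof:* For $|q|=1$, let $V=t^{-1/2}[I,qI,\dots,q^{t-1}I]$, with blocks of the appropriate size. Then $\operatorname{Av}(\mathcal J)(q)=V\mathcal JV^*$, so $\|\operatorname{Av}(\mathcal J)\|_\infty\le\|\mathcal J\|$. This proves the first bound.

Let $\mathcal X$ be the Toeplitz matrix of a stable $X$. The coefficient $X_j$ contributes to $X(q)V-V\mathcal X$ only in the last $j$ blocks. Hence
$$\|X\operatorname{Av}(\bar{\mathcal J})-\operatorname{Av}(\mathcal X\bar{\mathcal J})\|_\infty\le2\sum_j\sqrt{j/t}\,\|X_j\|.$$
Apply this to $X=R_\sigma$ and $X=L$, and add the estimation error. Since $\sum_jj(1-h)^j\le h^{-2}$,
$$\|R_\sigma F\|_\infty\le2h+\frac{2\kappa}{\sqrt t}+\frac h4\le3h,\qquad\|LF-I\|_\infty\le\frac{2g}{h^2\sqrt t}+\frac{gh}{8\kappa}\le\frac12.\qquad∎$$

**Lemma 11** *On the event of Lemma 9, Line 3 of SysId is feasible. Line 4 produces a model of size $1/h$ that satisfies (8) at the new value of $\sigma$.*

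*Proof:* Lemma 10 gives, for every $v$,
$$\|v\|_k\le2g\|Fv\|_k,\qquad\|R_\sigma Fv\|_k\le6gh\|Fv\|_k. \tag{11}$$
It also shows that $F$ has full column rank on the closed unit disc. The matrix Fejér–Riesz theorem gives a real polynomial $U$ of degree below $t$, invertible on that disc, with $U^*U=F^*F$ on the circle. Put $G'=FU^{-1}$. It is isometric on the circle, has error $6gh$ for $R_\sigma$, and has zero state block at $q=0$.

The input block of $F(0)$ is invertible, so $L_KF$ has a causal inverse. By (2), (10) and (11),
$$\|v\|_k\le8g\kappa\gamma\|L_KFv\|_k,$$
so that inverse is stable. Thus $L^\circ=U(L_KF)^{-1}L_K$ is a stable left inverse of $G'$.

For any $z$, the signal $z^\circ=G'L^\circ z$ satisfies $L_K(z-z^\circ)=0$. Therefore
$$\|z^\circ\|_k\le\|z\|_k+\gamma\big(2\kappa\|z\|_k+6gh\|z^\circ\|_k\big).$$
By (10), $\|L^\circ\|_\infty=\|G'L^\circ\|_\infty\le6\kappa\gamma<g$. This proves feasibility.

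A suitable $L'$ can be computed without knowing $K$. The polynomials $F$ and $U$ are bounded by $9$ on $|q|\le1+1/t$. By Lemma 4, the coefficients of $L^\circ$ decay geometrically at an inverse-polynomial rate. A truncation $X$ of degree $\operatorname{poly}(1/h)$ therefore satisfies, with slack,
$$\|X\|_\infty\le\tfrac{13}2\kappa\gamma,\qquad\|XG'-I\|_\infty\le\tfrac1{14}.$$
By the bounded real lemma, these are linear matrix inequalities in the coefficients of $X$ and auxiliary variables. Any solution gives $L'=(XG')^{-1}X$, with $L'G'=I$ and $\|L'\|_\infty\le g$.

After Line 4, $G$ and $L$ are bounded by $1$ and $g\le1/h$ on $|q|\le1/(1-h)$. This gives the size and the norm bounds in (8). By Lemma 7, the error is $6gh$ for $R_{(1-h)\sigma}$. The new value of $\sigma$ differs from $(1-h)\sigma$ by at most $2h$, which adds at most $2\kappa h\le gh$ to the error. ∎
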